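# A counting proof that the junction-tree expander has full support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *junction-tree expander* of Olsson, Pavlenko and Rios adds a vertex at random to a decomposable graph and updates its junction tree. Their main theorem states that the iterated expander has as its support exactly the junction trees on the given vertices. We give a short, self-contained proof, based on counting the nodes and links that contain each vertex. This count balances for any expansion, legal or not, and the rules of the expander say precisely that every link is a proper subset of its two ends. The resulting equivalence proves both that the expander is correct and that it can undo the *junction-tree collapser*.

## 1. Introduction

Junction trees are the usual data structure for decomposable graphs, and Green and Thomas [6] showed that they are also a convenient state space for Monte Carlo simulation. Olsson, Pavlenko and Rios [8] proposed to sample them one vertex at a time. Their *junction-tree expander* (JTE) inserts a vertex, and their *junction-tree collapser* (JTC) deletes one. The samplers of [8, 9] rest on the main theorem of [8]: repeated use of the JTE produces only junction trees, and it produces each of them with positive probability.

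The proof in [8], the only one known to us, treats the two algorithms separately. For each, it compares intersections along paths before and after the operation, with cases according to how a path meets the modified subtree. Results of Thomas and Green on rearranging junction trees (see [11]) justify the relocation of links. A further step recovers the random choices with which the JTE undoes the JTC.

Here these arguments are replaced by one equivalence, Lemma 2. We let each link carry a set, which it keeps when it is moved. A tree labelled in this way is a junction tree exactly when

- each vertex lies in one more node than link, and
- each link is a proper subset of both its ends.

The JTE creates nodes and links in pairs with equal labels and then adds the new vertex to a subtree. So the first condition holds after the operation if and only if it held before. The second condition, written out at the new nodes, is the list of rules of the JTE. Thus no path has to be followed through either algorithm, and the choices that undo a collapse are automatically legal. The argument also shows that the nodes produced are *maximal* complete sets.

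The algorithms, the three theorems below and the induction on the number of vertices are due to [8]. The two-condition description of junction trees (Lemma 1) is known in substance, and we prove it for completeness. Its count is familiar from the description of junction trees as maximum-weight spanning trees; see [2] and [7, Chapter 2]. Its second condition is the contraction-minimality of Ekim, Shalom and Şeker [3, Observation 1 and Proposition 1]. Links with labels of their own occur in the junction graphs of Aji and McEliece [1]. Contracting a non-maximal node into a neighbour, and cancelling it against its separator, are standard devices; see Elmasri [4, Section 2 and Proposition 5.1]. The generators in [3, 10] also reach every decomposable graph, but by different moves. What we add is Lemma 2 and its use in both directions.

Section 2 fixes terminology. Sections 3 and 4 recall the JTE and the JTC and state the theorems, numbered as in [8]. Section 5 comments on the hypotheses, and Appendix A contains the proofs.

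## 2. Preliminaries

### 2.1. Graph theory

Graphs are finite, simple and undirected. A set of pairwise adjacent vertices is *complete*, and a maximal complete set is a *clique*. A *subtree* is a connected, possibly empty, subgraph of a tree.

**Definition 1.** A *junction tree* of a graph $G$ is a tree on the set of cliques of $G$ such that, for any two cliques $a$ and $b$, every clique on the path from $a$ to $b$ contains $a\cap b$. A graph with a junction tree is *decomposable*.

As in [6, 8], trees have *nodes* and *links*, while the underlying graph $g(T)$ of a junction tree $T$ has vertices and edges. The *separator* of a link $(a,b)$ is $a\cap b$.

### 2.2. Notational convention

Fix distinct vertices $y_1,y_2,\dots$ in any order. For $m\ge1$, put $Y_m=\{y_1,\dots,y_m\}$, and let $\mathsf T_m$ be the set of junction trees of graphs with vertex set $Y_m$. When $m$ is understood, we write $y$ for $y_{m+1}$. The set on which a function $h$ is positive is $\operatorname{Supp}(h)$.

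To *reconnect* a forest is to draw uniformly one of the trees on the same nodes that contain it. An algorithm for this draw is given in [11].

## 3. Expanding junction trees

### 3.1. Sampling subtrees

Let $\alpha,\beta\in(0,1)$. The subtree sampler returns the empty subtree with probability $1-\beta$. Otherwise it grows a subtree from a uniformly chosen node, accepting each newly encountered neighbour independently with probability $\alpha$. Every subtree has positive probability, since the sampler may start in it, accept its nodes and reject all others.

### 3.2. The expander

**Junction-tree expander [8].** The input is $T\in\mathsf T_m$.

- *Step 1.* Draw a subtree $T'$ of $T$.

If $T'$ is empty:

- *Step 2.* Link a new node $\{y\}$ to any node of $T$.
- *Step 3.* Delete all links with empty separator.
- *Step 4.* Reconnect the forest.

Otherwise, let $c_1,\dots,c_k$ be the nodes of $T'$, and let $z_j$ be the union of the separators of the links of $T'$ at $c_j$.

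- *Step 2\*.* For each $j$, draw $q_j\subseteq c_j\setminus z_j$ uniformly, subject to $q_j\ne\emptyset$ if one of those separators equals $z_j$. Put $d_j=z_j\cup q_j$ and create the node $d_j^+=d_j\cup\{y\}$.
- *Step 3\*.* Replace each link $(c_i,c_j)$ of $T'$ by $(d_i^+,d_j^+)$. Link $c_j$ to $d_j^+$ whenever $d_j\ne c_j$.
- *Step 4\*.* For each $j$, move a set $n_j$ of neighbours from $c_j$ to $d_j^+$. If $d_j=c_j$, then $n_j$ consists of all neighbours of $c_j$ in $T$ outside $T'$, and $c_j$ is deleted. Otherwise $n_j$ is a uniformly drawn subset of those neighbours $c$ of $c_j$ in $T$ outside $T'$ that satisfy $c\cap c_j\subseteq d_j$.

**Example 1.** Let $T$ be the star with centre $\{2,3,4\}$ and leaves $\{1,2\}$, $\{2,3,5\}$, $\{4,6\}$, and let $y=7$. Choose $c_1=d_1=\{1,2\}$, $c_2=\{2,3,4\}$, $d_2=\{2,3\}$ and $n_2=\{\{2,3,5\}\}$. In the output, $\{2,3,7\}$ is linked to $\{1,2,7\}$, $\{2,3,5\}$ and $\{2,3,4\}$, while $\{4,6\}$ remains linked to $\{2,3,4\}$.

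Let $\mathbf K_m(T,T_+)$ be the probability that the JTE turns $T$ into $T_+$.

**Theorem 1.** Let $m\ge1$ and $T\in\mathsf T_m$. If $\mathbf K_m(T,T_+)>0$, then

(i) $T_+\in\mathsf T_{m+1}$;

(ii) the subgraph of $g(T_+)$ induced by $Y_m$ is $g(T)$.

Let $\mathbf K^m$ be the law of the tree obtained from the single node $\{y_1\}$ by $m-1$ applications of the JTE, so that

$$\mathbf K^{m+1}(T_+)=\sum_T\mathbf K^m(T)\,\mathbf K_m(T,T_+).$$

The main theorem is the following.

**Theorem 2.** For every ordering of the vertices, all $\alpha,\beta\in(0,1)$ and all $m\ge1$,

$$\operatorname{Supp}(\mathbf K^m)=\mathsf T_m .$$

## 4. Collapsing junction trees

**Junction-tree collapser [8].** The input is $T_+\in\mathsf T_{m+1}$.

If $\{y\}$ is a node of $T_+$:

- *Step 1.* Delete this node and its links.
- *Step 2.* Reconnect the forest.

Otherwise:

- *Step 1\*.* Let $d_1^+,\dots,d_k^+$ be the nodes containing $y$, and put $d_j=d_j^+\setminus\{y\}$. By Definition 1, these nodes form a subtree $T'_+$.
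- *Step 2\*.* Let $M_j$ be the set of neighbours $c$ of $d_j^+$ with $c\cap d_j^+=d_j$. Draw $c_j$ uniformly from $M_j$, or put $c_j=d_j$ if $M_j$ is empty.
- *Step 3\*.* Replace each $d_j^+$ by $c_j$, which inherits the links of $d_j^+$ other than a link to $c_j$ itself.

**Example 2.** For the output of Example 1, $M_1=\emptyset$ and $M_2=\{\{2,3,4\},\{2,3,5\}\}$. The first choice of $c_2$ restores the star. The second gives the path $\{1,2\},\{2,3,5\},\{2,3,4\},\{4,6\}$.

Let $\mathbf R_m(T_+,T)$ be the probability that the JTC turns $T_+$ into $T$.

**Theorem 3.** Let $m\ge1$ and $T_+\in\mathsf T_{m+1}$. If $\mathbf R_m(T_+,T)>0$, then

(i) $T\in\mathsf T_m$;

(ii) $\mathbf K_m(T,T_+)>0$;

(iii) the subgraph of $g(T_+)$ induced by $Y_m$ is $g(T)$.

## 5. Discussion

The proofs use only that every permitted choice has positive probability. The theorems therefore remain true if the subtree sampler and the uniform draws are replaced by other laws with the same supports.

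Two details of the algorithms can be read in more than one way in [8], and the proofs cover both readings of each. First, the transition probability given there for the JTC suggests that its Step 1 deletes *all* links with empty separator. We use only that it deletes no other links. Second, the interpretation of $\beta$ given there suggests forbidding $q_1=\emptyset$ when $T'$ is a single node. This only removes the choice $d_1=\emptyset$, which the proof of Theorem 3 never makes.

## Appendix A. Proofs and lemmas

A *labelled tree over $Y_m$* is a nonempty finite tree in which every node and every link carries a subset of $Y_m$. Labels may repeat, and the label of a link need not be the intersection of the labels of its ends. In set relations, a node or link stands for its label. A labelled tree is

- *balanced* if, for every $x\in Y_m$, the number of nodes containing $x$ exceeds the number of links containing $x$ by exactly one;
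- *strict* if every link is a proper subset of each of its two ends.

We regard a junction tree as labelled by its cliques and separators. In particular, saying that a labelled tree belongs to $\mathsf T_m$ includes saying that its links carry their separators.

**Lemma 1.** A labelled tree $T$ over $Y_m$ belongs to $\mathsf T_m$ if and only if it is balanced and strict.

*Proof.* Junction trees are strict, since no clique contains another, so we may assume that $T$ is strict. The nodes and links containing a vertex $x$ then form a forest $F_x$. The number of components of a forest is its number of nodes minus its number of links. Hence $T$ is balanced if and only if every $F_x$ is a nonempty tree. By Definition 1, this holds for junction trees.

Conversely, suppose that every $F_x$ is a nonempty tree. For distinct nodes $a$ and $b$, every node and link on the path between them contains $a\cap b$. This gives the path condition of Definition 1, and it shows that each link is the intersection of its ends. It also gives $a\not\subseteq b$, because the first link of the path is a proper subset of $a$.

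Let $G$ be the graph on $Y_m$ in which two vertices are adjacent when they share a node. The nodes are pairwise incomparable complete sets. They are therefore exactly the cliques of $G$, provided that every nonempty complete set $u$ lies in some node. This is the Helly property of subtrees (cf. [5]), whose usual proof is as follows. Root $T$, let $t_x$ be the node of $F_x$ nearest the root, and choose $x\in u$ with $t_x$ farthest from the root. For any $x'\in u$, the trees $F_x$ and $F_{x'}$ share a node. The path from that node to the root meets $t_x$ no later than $t_{x'}$, so $t_x$ belongs to $F_{x'}$. Thus $u\subseteq t_x$. ∎

We next describe the starred steps of the JTE with their restrictions removed. A *plan* for a labelled tree $T$ over $Y_m$ consists of

- a nonempty subtree $T'$, with nodes $c_1,\dots,c_k$;
- a subset $d_j\subseteq c_j$ for each $j$;
- a set $n_j$ of neighbours of $c_j$ outside $T'$ for each $j$, consisting of all of them if $d_j=c_j$.

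The *expansion* of $T$ along the plan is the labelled tree over $Y_{m+1}$ obtained in two stages.

1. *Split.* For each $j$ with $d_j\ne c_j$, join a new node labelled $d_j$ to $c_j$ by a new link labelled $d_j$. Transfer from $c_j$ to this node the links of $T'$ and the links to $n_j$, keeping their labels. If $d_j=c_j$, then "the node $d_j$" means $c_j$ itself.
2. *Insert.* Add $y$ to the $k$ nodes $d_j$ and to the $k-1$ links of $T'$, which now join them.

The plan is *legal* if, for every $j$,

$$s\subsetneq d_j\quad\text{for each link } s \text{ of } T' \text{ at } c_j, \tag{A.1}$$

$$s\subseteq d_j\quad\text{for each link } s \text{ from } c_j \text{ to } n_j. \tag{A.2}$$

For $T\in\mathsf T_m$, the legal plans are exactly the choices open to the JTE when $T'$ is nonempty. Indeed, (A.1) says that $d_j\supseteq z_j$, with $d_j\neq z_j$ if $z_j$ is itself one of the separators. This is the rule of Step 2\*. Condition (A.2) is the rule of Step 4\*, and it is automatic if $d_j=c_j$. Each legal plan thus has positive probability, and the resulting output has the same nodes and links as the expansion.

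**Lemma 2.** Let $T$ be a strict labelled tree over $Y_m$, and let $T_+$ be its expansion along any plan. Then

$$T_+\in\mathsf T_{m+1}\quad\Longleftrightarrow\quad T\in\mathsf T_m\ \text{ and the plan is legal.}$$

*Proof.* Each split adds one node and one link with the same label, and $y$ lies in $k$ nodes and $k-1$ links. So $T_+$ is balanced if and only if $T$ is.

A node of $T_+$ that does not contain $y$ is a node of $T$ with its old label. Its links are links it had in $T$, with their old labels, except for the new link $d_j\subsetneq c_j$ at a split node $c_j$. So strictness holds at these nodes. The links at the node $d_j\cup\{y\}$ are the sets $s\cup\{y\}$ with $s$ as in (A.1), the sets $s$ as in (A.2), and possibly $d_j$. They are all proper subsets of $d_j\cup\{y\}$ exactly when (A.1) and (A.2) hold. So $T_+$ is strict if and only if the plan is legal. Now apply Lemma 1 to both trees. ∎

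*Proof of Theorem 1.* If $T'$ is nonempty, (i) follows from Lemma 2. If $T'$ is empty, give every added link the label $\emptyset$. The JTE then adds the node $\{y\}$ and otherwise only adds and deletes empty links. The result is balanced, and it is strict because all nodes are nonempty. So (i) follows from Lemma 1.

In both cases, every node of $T$ lies in a node of $T_+$, and every node of $T_+$, with $y$ removed, lies in a node of $T$. Since two vertices are adjacent exactly when they share a node, (ii) follows. ∎

*Proof of Theorem 2.* We use Theorem 3, whose proof below does not depend on this one. The claim is clear for $m=1$. Assume it for $m$. Theorem 1 gives $\operatorname{Supp}(\mathbf K^{m+1})\subseteq\mathsf T_{m+1}$. Conversely, let $T_+\in\mathsf T_{m+1}$, and let $T$ be any output of the JTC applied to $T_+$. By Theorem 3 and the induction hypothesis,

$$\mathbf K^{m+1}(T_+)\ge\mathbf K^m(T)\,\mathbf K_m(T,T_+)>0. \qquad ∎$$

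*Proof of Theorem 3.* Part (iii) follows from (i), (ii) and Theorem 1, so we prove (i) and (ii).

Suppose first that $\{y\}$ is a node of $T_+$. Its links are empty by strictness, so no other node contains $y$. Give the links added by the JTC the label $\emptyset$. Then $T$ has the same nonempty links as $T_+$ and, apart from $\{y\}$, the same nodes. Hence $T$ is balanced and strict over $Y_m$, and $T\in\mathsf T_m$ by Lemma 1. If the JTE is applied to $T$ and draws the empty subtree, then Step 3 yields $T_+$ without its empty links. Step 4 then returns $T_+$ with positive probability.

Otherwise, the JTC amounts to erasing $y$ from all labels and then, for each $j$ with $M_j\ne\emptyset$, contracting the link between $d_j$ and $c_j$ to a node labelled $c_j$. All other links keep their labels. A contracted link has label $d_j$, and $d_j\subsetneq c_j$ because $T_+$ is strict. No two contracted links share an end, since a node outside the subtree $T'_+$ has at most one neighbour in it.

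The tree $T$ is strict. Indeed, after the erasure every link is still a subset of its ends. It can equal an end only if $y$ was erased from that end but not from the link, which happens only at nodes $d_j$ with $M_j\ne\emptyset$. The contraction replaces each such end by the strictly larger set $c_j$.

Let $T'$ be the image of $T'_+$ in $T$, and let $n_j$ consist of the neighbours of $d_j^+$ outside $T'_+$ other than $c_j$. Together with the sets $d_j$, these form a plan for $T$. Its expansion is $T_+$, since splitting undoes the contractions and inserting undoes the erasure. As $T_+\in\mathsf T_{m+1}$, Lemma 2 shows that $T\in\mathsf T_m$ and that the plan is legal. Hence $\mathbf K_m(T,T_+)>0$. ∎

## References

[1] S. M. Aji and R. J. McEliece. The generalized distributive law and free energy minimization. In *Proceedings of the 39th Allerton Conference on Communication, Control, and Computing*, 2001.

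[2] P. A. Bernstein and N. Goodman. Power of natural semijoins. *SIAM Journal on Computing*, 10:751–771, 1981.

[3] T. Ekim, M. Shalom and O. Şeker. The complexity of subtree intersection representation of chordal graphs and linear time chordal graph generation. arXiv:1904.04916, 2019.

[4] M. Elmasri. Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008, 2022.

[5] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B*, 16:47–56, 1974.

[6] P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika*, 100:91–110, 2013.

[7] T. A. McKee and F. R. McMorris. *Topics in Intersection Graph Theory*. SIAM, 1999.

[8] J. Olsson, T. Pavlenko and F. L. Rios. Sequential sampling of junction trees for decomposable graphs. arXiv:1806.00584, 2018.

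[9] J. Olsson, T. Pavlenko and F. L. Rios. Bayesian learning of weakly structural Markov graph laws using sequential Monte Carlo methods. *Electronic Journal of Statistics*, 13:2865–2897, 2019.

[10] O. Şeker, P. Heggernes, T. Ekim and Z. C. Taşkın. Generation of random chordal graphs using subtrees of a tree. *RAIRO Operations Research*, 56:565–582, 2022.

[11] A. Thomas and P. J. Green. Enumerating the junction trees of a decomposable graph. *Journal of Computational and Graphical Statistics*, 18:930–940, 2009.
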